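\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hf}{\widehat f}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}

\title{Stable symmetric learning rules of moderate size:\\ a simple-plus-spiky decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett, Montanari and Rakhlin conjectured that a deep network fitted to noisy data is the sum of a simple function, which obeys uniform convergence, and a spiky function, which fits the noise but is nearly invisible on new inputs. We prove a form of this conjecture that does not refer to the architecture or the training dynamics. We assume inputs with independent Gaussian or binary coordinates, a label model that is symmetric in all but boundedly many coordinates, and a bounded learning rule that treats examples and coordinates symmetrically. Suppose that the sample size is much larger than $d^\ell$, where $d$ is the dimension and $\ell\ge1$ is an integer, and that the outputs of the rule have metric entropy $o(d^{\ell+1})$. This entropy may exceed the sample size by a polynomial factor. We show that the squared distance from the output to an explicit class with $O(d^\ell)$ parameters is at most the disagreement between two runs on slightly perturbed training and test data, plus an arbitrarily small constant. Stable rules therefore have the conjectured decomposition, and both exponents are optimal. If a stable rule also tolerates changes to a vanishing fraction of the examples, its variance tends to zero. For binary inputs and labels that depend on boundedly many coordinates, a large ensemble of perturbed runs has the decomposition with no stability assumption.
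\end{abstract}

\tableofcontents

\section{Introduction}

A predictor that interpolates $n$ noisy labels has stored on the order of $n$ bits of noise. If it also predicts well, very little of that noise can show in its values on new inputs. For linear and kernel methods the reason is understood. The interpolant splits as
\begin{equation}\label{eq:split}
\hf=\hf_0+\Delta,
\end{equation}
where $\hf_0$ lies in a space of dimension much smaller than $n$, and $\Delta$ is large at the training inputs but small in mean square. Bartlett, Montanari and Rakhlin \cite{BMR} conjectured that deep networks behave in the same way. They asked what the simple component would be in a nonlinear model, whether it is related to the compressibility of trained networks, and how its complexity depends on the sizes of the sample and the network.

The results known to us start from a description of the particular predictor. For linear regression \cite{BLLT}, kernels \cite{LRZ}, random features \cite{MMM} and neural tangent models \cite{MZ}, there is a closed form. For other minimum-norm interpolants there is a convex program \cite{KZSS,KB,BS,ALSS}. For nonlinear networks, benign overfitting has been proved by following the dynamics or the optimality conditions of specific two-layer models; see, for example, \cite{FCB,KYS}. Predictions for long training runs have been derived by methods of statistical physics \cite{MU}. No comparable description is available for a general deep network trained to interpolation.

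This paper obtains \eqref{eq:split} without such a description. For inputs with independent coordinates and a symmetric label model, we use three properties of the learning rule.
\begin{description}
\item[Symmetry.] The rule has no preferred ordering of the examples or of the input coordinates. Standard gradient methods on fully connected networks have this property, at every depth, step size and training time.
\item[Size.] The outputs of the rule have metric entropy $o(d^{\ell+1})$, where $\ell\ge1$ is an integer with $d^\ell\ll n$. Classical parameter counts and norm bounds can certify this even when the generalization bounds they give are vacuous by a polynomial factor.
\item[Stability.] The prediction changes little when the training data and the test input are slightly perturbed and training is repeated. Our main inequality does not assume this property. It contains a term that measures its failure.
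\end{description}
The mechanism is that the reproducible part of a symmetric rule can only have certain complexities, namely the integer powers of $d$. A bound that falls short of $d^{\ell+1}$ therefore improves to one of order $d^\ell$.

As an illustration, let the inputs be uniform on the binary cube and let the noisy label depend on ten coordinates. Train a fully connected ReLU network of any fixed depth, with $d^{1.9}$ parameters, on $d^{1.1}$ examples, and clip its output. Apart from its disagreement with a run on perturbed data and an arbitrarily small error, the result is a function of a number of linear projections of the input that does not grow with $d$.

\subsection{Overview}

Section~\ref{sec:rules} defines the data model and the three properties above. Section~\ref{sec:decomp} describes the simple class, states the main theorem and shows that its exponents are optimal. Section~\ref{sec:benign} gives two consequences: a criterion for the variance to vanish, and a decomposition for ensembles that requires no stability. Section~\ref{sec:future} discusses what remains open. In particular, we do not prove that a single long run of gradient descent is stable, and our results do not bound the bias. Proofs are in the appendices.

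\section{Symmetric learning rules}\label{sec:rules}

\subsection{Preliminaries}

Fix an integer $k\ge2$. Limits are taken as $d\to\infty$, and the sample size $n$, the label model and the rule may all depend on $d$.

\begin{assumption}\label{as:data}
An input $x=(u,z)\in\R^k\times\R^d$ has independent coordinates, either all standard Gaussian or all uniform on $\{\pm1\}$. The target parameter $\Theta$ is a possibly empty collection of at most $k$ arrays with independent standard Gaussian entries, each indexed by $[d]^j$ for some $1\le j\le k$. The sample is $S=(x_i,y_i)_{i\le n}$, with
\[
y_i=\varphi(\Theta,x_i,\xi_i)\in[-1,1],
\]
where the $\xi_i$ are standard Gaussian and $\Theta$, the $x_i$ and the $\xi_i$ are independent. The measurable function $\varphi$ is unchanged when one permutation of $[d]$ is applied to the coordinates of $z$ and to all indices of $\Theta$.
\end{assumption}

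When $\Theta$ is empty, this allows any conditional distribution of $y$ given $u$. With $\Theta$, it allows a random polynomial, or a random teacher network of width $d$ and bounded depth, followed by any noisy link into $[-1,1]$.

Let $\P$ be the law of $x$, and write $\langle\cdot,\cdot\rangle_\P$ and $\|\cdot\|_\P$ for the inner product and norm of $L^2(\P)$. For a random function, $\|f\|^2:=\E\|f\|_\P^2$. The risk $L$ (given $\Theta$) and the empirical risk $\widehat L$ refer to the square loss, and $\clip$ is the projection of $\R$ onto $[-1,1]$.

A learning rule maps $S$ and an independent random seed $\omega$ to a function $\hf$. Its average over the seed is $\bar f_S:=\E_\omega\hf$.

\begin{assumption}\label{as:rule}
The function $\hf$ takes values in $[-1,1]$. The value $\bar f_S(x)$ is unchanged when the examples are reordered, and when one permutation of $[d]$ is applied to the $z$-coordinates of $x$ and of all the $x_i$.
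\end{assumption}

Clipping preserves interpolation and cannot increase the risk. The symmetry holds for a network whose input enters through a fully connected layer with i.i.d.\ initial weights, trained by gradient descent, or by SGD or Adam with uniformly random batches, with or without weight decay. Indeed, permuting the input coordinates and the columns of the initial first layer permutes those columns at every later step, and leaves everything else unchanged. For Gaussian inputs, SGD from a Gaussian initialization also commutes with rotations. After a change of basis, our results then apply to labels that depend on any $k$ linear projections. These symmetries have mostly been used to prove lower bounds; see, for example, \cite{AB}.

\subsection{The size of a rule}\label{sec:size}

The \emph{entropy} $H(\eps)$ of a random function $f$ is the least $H\ge1$ with the following property. There are sets $\cN_\omega$ of at most $e^H$ functions with values in $[-1,1]$, depending only on the seed, such that
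\[
\E\min_{F\in\cN_\omega}\|f-F\|_\P^2\le\eps^2.
\]
Unless stated otherwise, $H(\eps)$ refers to $\hf$.

A class of $[-1,1]$-valued functions with pseudodimension $P\ge1$ has, under every distribution, an $\eps$-net in $L^2$ of log-cardinality at most $CP\log(2/\eps)$ for $0<\eps\le1$ \cite{Hau}. ReLU networks with a fixed architecture of depth $J$ and $p\ge2$ parameters have pseudodimension $O(pJ\log p)$ \cite{BHLM}. After clipping, and however they are trained, they satisfy
\begin{equation}\label{eq:count}
H(\eps)\le C\,pJ\log p\,\log(2/\eps).
\end{equation}

There is also a bound that is independent of width. Consider ReLU networks of depth $J$ without biases, for which the product of the Frobenius norms of the layers is at most $B$. Their Rademacher complexity on $N$ random inputs is at most $CB\sqrt{J(d+k)/N}$ \cite{GRS}. Restrict to a finite $\eps$-separated subset, let $N\to\infty$ using the central limit theorem, and apply Sudakov's inequality. This gives
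\begin{equation}\label{eq:norm}
H(\eps)\le 1+CB^2J(d+k)/\eps^2.
\end{equation}
Uniform convergence requires bounds of this kind to be $o(n)$. We shall only require them to be $o(d^{\ell+1})$.

\subsection{Disagreement and stability}

Let $x$ be an independent test input and let $0<\rho<1$. Replace each scalar variable in $\Theta$, $(x_i,\xi_i)_{i\le n}$ and $x$, independently, by a $\rho$-correlated copy. A Gaussian $g$ becomes $\rho g+\sqrt{1-\rho^2}\,g'$ with $g'$ a fresh Gaussian, and a sign is flipped with probability $(1-\rho)/2$. Recompute the labels and run the rule with a fresh seed. If $\hf'$ is the result and $x'$ is the perturbed test input, the \emph{disagreement} is
\[
\Dis_\rho:=\tfrac12\,\E\big(\hf(x)-\hf'(x')\big)^2 .
\]
The rule is \emph{stable} if $\lim_{\rho\to1}\limsup_{d\to\infty}\Dis_\rho=0$.

This is noise stability in the sense of \cite{BKS}, which is also used to delimit classes of algorithms for random optimization problems \cite{GJW}. It is necessary for consistency in the basic case: if the regression function is a fixed function $f^*(u)$ and $\|\hf-f^*\|\to0$, the triangle inequality shows that the rule is stable. For a deterministic smooth rule on Gaussian data, the Hermite expansion gives $\Dis_\rho\le(1-\rho)\,\E|\nabla\hf(x)|^2$, with the gradient taken in all the perturbed variables. Bounded total influence is therefore sufficient. The definition concerns test inputs only, so it is compatible with interpolation.

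\section{The simple-plus-spiky decomposition}\label{sec:decomp}

\subsection{The simple class}

Let $h_0=1,h_1,\dots$ be the orthonormal polynomials of one input coordinate. These are the Hermite polynomials in the Gaussian case, and just $1$ and $t$ in the binary case. A \emph{tensor network of order $\ell$ and size $q$} is a function
\begin{equation}\label{eq:tn}
x\mapsto\sum_{a_1,\dots,a_t\in[k+d]}\ \prod_{j=1}^rT_j\big[(a_b)_{b\in E_j}\big]\prod_{b=1}^th_{l_b}(x[a_b]).
\end{equation}
Here $x[a]$ is the $a$th coordinate of $x$, the integers $r,t,l_b$ are at most $q$, each $E_j\subseteq[t]$ has at most $\ell$ elements, and the $T_j$ are arbitrary real arrays. Let $\cG_{\ell,q}$ be the class of clipped sums of at most $q$ such networks. It does not depend on the rule, on the label model, or on which coordinates are relevant.

For $\ell=1$ and binary inputs, \eqref{eq:tn} is a product of linear forms. Every member of $\cG_{1,q}$ is then a function of at most $q^2$ linear projections. In general the polynomials \eqref{eq:tn} may have degree much larger than $\ell$, so $\cG_{\ell,q}$ is richer than the space of degree-$\ell$ polynomials that appears for kernel methods. Its statistical complexity has the same order.

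\begin{lemma}\label{lem:pdim}
There is $C=C(k,\ell)$ such that $\Pdim(\cG_{\ell,q})\le Cq^3d^\ell$ and, under Assumption~\ref{as:data},
\[
\E\sup_{g\in\cG_{\ell,q}}|L(g)-\widehat L(g)|\le C\sqrt{q^3d^\ell/n}.
\]
\end{lemma}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
There is $C=C(k)$ for which the following holds. Let Assumptions~\ref{as:data} and~\ref{as:rule} hold, let $\ell\ge1$ and $K\ge2$ be integers with $n\ge d^\ell$, and let $0<\eps<1$. Set $q=\lceil K^{CK}/\eps^2\rceil$. Then there is a random function $\hf_0\in\cG_{\ell,q}$, not depending on the seed, such that for every $0<\rho<1$,
\begin{equation}\label{eq:main}
\|\hf-\hf_0\|\le\sqrt{\frac{\Dis_\rho}{1-\rho^K}}+2\eps+K^{CK}\left(\frac{H(\eps)}{d^{\ell+1}}\right)^{1/6}.
\end{equation}
\end{theorem}

The entropy is compared with $d^{\ell+1}$, and not with $n$. We apply the theorem in the regime
\begin{equation}\label{eq:regime}
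n/d^\ell\to\infty,\qquad H(\eps)=o(d^{\ell+1})\ \text{ for every fixed }\eps>0 .
\end{equation}
By \eqref{eq:count} and \eqref{eq:norm}, the second condition holds if $pJ\log p=o(d^{\ell+1})$ or if $B^2J=o(d^\ell)$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:data} and~\ref{as:rule} and condition \eqref{eq:regime} hold for a fixed $\ell\ge1$. Write $\Delta=\hf-\hf_0$.
\begin{enumerate}
\item[(a)] For every $\rho<1$ and $\eta>0$ there are $q=q(k,\rho,\eta)$ and $\hf_0\in\cG_{\ell,q}$ with $\|\Delta\|^2\le\Dis_\rho+\eta$ for all large $d$.
\item[(b)] There are $q=q_d$ and $\hf_0\in\cG_{\ell,q}$ such that $\Pdim(\cG_{\ell,q})=o(n)$ and, for every fixed $\rho<1$,
\begin{equation}\label{eq:cor}
\|\Delta\|^2\le\Dis_\rho+o(1),\qquad\E\sup_{g\in\cG_{\ell,q}}|L(g)-\widehat L(g)|\to0 .
\end{equation}
If the rule is stable, then $\|\Delta\|\to0$ and $\E|L(\hf)-\widehat L(\hf_0)|\to0$.
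\item[(c)] Suppose that $n\ge d^{\ell+\delta}$ and $H(\eps_d)\le d^{\ell+1-\delta}$ for some $\delta>0$ and $\eps_d\to0$. Then $q$ and $\hf_0$ can be chosen so that \eqref{eq:cor} holds for every sequence $\rho=\rho_d$ with $1-\rho\gg\log\log d/\log d$.
\end{enumerate}
\end{corollary}

For a stable interpolating rule, part (b) is the conjectured decomposition. The spiky component satisfies $\Delta(x_i)=y_i-\hf_0(x_i)$, so its mean square on the sample is asymptotically the whole test risk. Its mean square on new inputs tends to zero. One may replace $\hf_0$ by a near-best approximation of $\hf$ in $\cG_{\ell,q}$, so the simple component can be defined from the trained predictor alone.

The proof expands $\bar f_S(x)$ in orthogonal polynomials of all the underlying variables. The disagreement bounds the terms of high degree. By symmetry, the remaining terms group into boundedly many sums, each described by a small bipartite graph with a root that represents the test input. We show that there are two kinds of graph. In the first, the data can be cut into pieces that each communicate with the rest through at most $\ell$ coordinate indices, and the sum is close to a short combination of tensor networks. In the second, the sum spreads over at least $d^{\ell+1}$ directions of $L^2(\P)$, up to constants. No function of smaller entropy can correlate with it, so its coefficient is negligible.

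Several ingredients come from earlier work. Graph expansions of symmetric low-degree estimators are used in \cite{MW,KMW}. The relation between vertex separators and the moments of graph-indexed matrices is due to \cite{AMP}; we prove the case that we need. We decouple indices by color-coding \cite{AYZ}. That symmetry and low sensitivity force a simple structure is a theme of Friedgut's work on thresholds \cite{Fri}. In learning theory, the closest approach is that of \cite{NDR}, who apply uniform convergence to a surrogate of an interpolating predictor, constructed for the problem at hand. The distinction between the information that an interpolator stores and the information that it expresses is studied in \cite{Nik}. To our knowledge, the gap between $d^\ell$ and $d^{\ell+1}$, and the single class of surrogates that it provides for all rules, are new.

\subsection{The exponents are optimal}

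\begin{proposition}\label{prop:sharp}
Let Assumption~\ref{as:data} hold, fix $j\ge1$, and let $n\ge\max(d,d^{j-1})$. There is a rule satisfying Assumption~\ref{as:rule} with
\[
\Dis_\rho\le C_j(1-\rho),\qquad H(\eps)\le C_j\,d^j\log(2/\eps),
\]
and with the following property. For any deterministic classes $\cG$ of $[-1,1]$-valued functions with $\Pdim(\cG)=o(d^j)$, and any random $g\in\cG$, we have $\liminf\|\hf-g\|\ge c_j>0$.
\end{proposition}

Taking $j=\ell$ shows that the simple class cannot have complexity $o(d^\ell)$. Taking $j=\ell+1$ shows that the entropy condition cannot be weakened to $O(d^{\ell+1})$. Taking $n=d^j$ gives a stable rule of entropy $O(n)$ with no simple component of complexity $o(n)$, so integer powers of $d$ must be excluded as sample sizes. These are the sample sizes at which the variance bounds for kernel interpolation peak \cite{LRZ}. For Gaussian inputs the example can be made to interpolate by changing its values at the training inputs, which affects none of the quantities above.

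\section{Benign overfitting}\label{sec:benign}

\subsection{Variance and disagreement}

Let $\mu=\E[\hf\mid\Theta]$ be the mean predictor. The expected excess risk is the sum of the squared bias of $\mu$ and the variance
\[
\var:=\|\hf-\mu\|^2 .
\]
Stability alone cannot make the variance small. For instance, a rule might amplify the fluctuation of a single sample average. We exclude this with a second local condition. Call the rule \emph{robust} if there are events $\mathcal E$ of probability tending to one such that, for every sequence $\eta_d\to0$,
\[
\sup\|\bar f_S-\bar f_{S'}\|_\P\to0 .
\]
The supremum is over pairs $(\Theta,S),(\Theta,S')\in\mathcal E$ whose samples differ in at most $\eta_dn$ examples.

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{as:data} and~\ref{as:rule} and condition \eqref{eq:regime} hold for a fixed $\ell\ge1$.
\begin{enumerate}
\item[(a)] If the rule is robust, then $\var\le\Dis_\rho+o(1)$ for every fixed $\rho<1$.
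\item[(b)] If $\Theta$ is empty, then $\Dis_\rho\le\var+\frac12\E(\mu(x)-\mu(x'))^2$.
\item[(c)] Suppose that $\Theta$ is empty and $\lim_{\rho\to1}\limsup_d\E(\mu(x)-\mu(x'))^2=0$. Then $\var\to0$ if and only if the rule is stable and robust.
\end{enumerate}
\end{theorem}

The variance is half the mean squared difference between runs on two \emph{independent} samples. Part (a) says that, for a robust rule, perturbing a tiny fixed fraction of the data and changing the seed already produces this much disagreement. Such a rule cannot have a variance that is both substantial and reproducible. This is in line with experiments in which networks trained on the same data disagree almost as often as networks trained on disjoint data \cite{NB,JNBK}, although our theorem needs the data to be perturbed.

\subsection{Ensembles}

The conjecture in \cite{BMR} attributes the harmlessness of the spiky component to overparametrization. One way of widening a network does remove the disagreement term, whatever the training algorithm.

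Let the inputs be binary, let $\Theta$ be empty, and let $y\in\{\pm1\}$ have a conditional law that depends only on $u$. Fix $0<\delta<1/2$. Independently for $j=1,\dots,m$, flip each input bit and each label of $S$ with probability $\delta$, and run the rule to obtain $\hf^{(j)}$. Also draw a sign vector $\sigma^{(j)}$ with independent entries equal to $-1$ with probability $\delta$. With $\odot$ the coordinatewise product, define
\[
\hf^{\rm ens}(x)=\frac1m\sum_{j=1}^m\hf^{(j)}(\sigma^{(j)}\odot x).
\]
The signs can be absorbed in the first layer. Thus, if each $\hf^{(j)}$ is a network, $\hf^{\rm ens}$ is a network $m$ times as wide.

\begin{theorem}\label{thm:ens}
In this setting, fix $\ell\ge1$ and let $n\ge d^\ell$. Suppose that the rule satisfies Assumption~\ref{as:rule} and that, on the flipped data, $H(\eps)=o(d^{\ell+1})$ for every $\eps>0$. For every $\eta>0$ there are $q=q(k,\delta,\eta)$ and $\hf_0\in\cG_{\ell,q}$ such that, for all large $d$ and all $m$,
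\[
\|\hf^{\rm ens}-\hf_0\|^2\le\frac1m+\eta .
\]
\end{theorem}

For ReLU networks trained by SGD or Adam as in Section~\ref{sec:rules}, the only condition to check is $pJ\log p=o(d^{\ell+1})$. By convexity, the expected training error of the ensemble is at most $\E(\hf^{(1)}(\sigma^{(1)}\odot x_1)-y_1)^2$. If the members memorize in a way that survives a few flipped bits, the ensemble therefore nearly interpolates, while remaining simple on new inputs. It is known that averaging over perturbed data stabilizes an arbitrary algorithm \cite{SBW,BSa}. The new conclusion is the reduction in complexity.

\section{Conclusions and future directions}\label{sec:future}

\noindent{\bf The simple component.} For stable symmetric rules in the regime \eqref{eq:regime}, the three questions of \cite{BMR} have a common answer. The simple component is a short sum of tensor networks. The trained predictor can be compressed to $O(d^\ell)$ parameters at any fixed accuracy. This bound on its complexity rises in steps, as the entropy of the rule passes successive powers of the dimension.

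\medskip
\noindent{\bf Stability of gradient methods.} For a single network in this regime, the conjecture now follows from a bound on $\Dis_\rho$. We have not proved such a bound for long nonlinear training runs. It can be estimated in simulations by training twice.

\medskip
\noindent{\bf Bias.} Our hypotheses are satisfied by the rule that always returns zero, so they cannot imply that $\hf_0$ is accurate. Identifying which simple function is selected requires information about the algorithm.

\medskip
\noindent{\bf Other data and rates.} The proof relies on independent, exchangeable coordinates, and its constants grow quickly as $\rho\to1$. We do not know what replaces the powers of $d$ for anisotropic inputs or convolutional architectures.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries}\label{app:prelim}

The \emph{variables} are the scalar entries of $\Theta$, of $(u_i,z_i,\xi_i)_{i\le n}$ and of the test input $(u,z)$. The group $S_n\times S_d$ permutes them. The lemmas below use only the following facts. The variables are independent, and variables in the same orbit have the same law. Each variable has an orthonormal basis, common to its orbit, consisting of the constant $1$ and at most $M$ functions of each degree $l\ge1$, with $L^4$ norms at most $M^l$. For signs and Gaussians we can take $M=2$, since a polynomial $p$ of degree $l$ in such variables has $\|p\|_4\le3^{l/2}\|p\|_2$ \cite{OD}. Constants $C$ in this appendix depend only on $k$ and $M$.

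A \emph{monomial} is a product of nonconstant basis functions of distinct variables. We call these variables its \emph{sites}, and its degree is the sum of the degrees of its factors. Monomials form an orthonormal basis. A \emph{diagram} $\Gamma$ is an orbit of monomials, for which we fix a representative. Suppose that $s$ elements of $[n]$ and $t$ elements of $[d]$ occur in the sites of the representative. We call them its \emph{samples} and \emph{coordinates}, and together its \emph{indices}. Let $\phi$ map the samples injectively into $[n]$ and the coordinates injectively into $[d]$, and let $m_\phi$ be the relabeled monomial. Define
\[
\Psi_\Gamma=(n^sd^t)^{-1/2}\sum_\phi m_\phi .
\]
These functions form an orthogonal basis of the invariant functions. Since $\E m_\phi m_{\phi'}\ge0$ and $n(n-1)\cdots(n-s+1)/n^s\ge s!/s^s\ge e^{-s}$, we have $\|\Psi_\Gamma\|^2\ge e^{-s-t}$. A diagram of degree at most $K$ has at most $K$ sites and $kK$ indices. There are at most $K^{CK}$ such diagrams.

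A \emph{coloring} $c$ assigns one sample of $\Gamma$ to each element of $[n]$, and one coordinate of $\Gamma$ to each element of $[d]$. We omit the corresponding assignment if $s=0$ or $t=0$. A map $\phi$ \emph{respects} $c$ if it sends each index $w$ to an element of color $w$. Let
\[
\Psi_{\Gamma,c}=(n^sd^t)^{-1/2}\sum_{\phi\text{ respects }c}m_\phi .
\]
In this sum the indices range freely over disjoint sets. Different sites of $\Gamma$ therefore range over disjoint blocks of variables. Different maps give different monomials, so $\|\Psi_{\Gamma,c}\|\le1$. Averaging over uniform colorings gives $\Psi_\Gamma=s^st^t\,\E_c\Psi_{\Gamma,c}$, with $0^0=1$.

It follows that if $\Psi$ is in the span of a family of diagrams of degree at most $K$, and $\|\Psi\|\le1$, then
\begin{equation}\label{eq:hull}
\Psi=\sum_{\Gamma,c}\gamma_{\Gamma,c}\Psi_{\Gamma,c},\qquad\sum_{\Gamma,c}|\gamma_{\Gamma,c}|\le K^{CK},
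\end{equation}
with $\Gamma$ ranging over the same family.

We attach a bipartite graph to $\Gamma$. One side consists of its coordinates. The other consists of \emph{nodes}: its samples, its sites that are entries of $\Theta$, and a root. A sample $i$ is adjacent to a coordinate $a$ if $z_i[a]$ is a site. An entry of $\Theta$ is adjacent to its own indices. The root is adjacent to $a$ if the test variable $z[a]$ is a site.

For a set $A$ of non-root nodes, let $\partial A$ be the set of coordinates adjacent both to a node in $A$ and to a node outside $A$, possibly the root. A non-root node is \emph{screened} if it belongs to some $A$ with $|\partial A|\le\ell$. The diagram is \emph{simple} if all its non-root nodes are screened, and \emph{diffuse} otherwise.

\subsection{Simple diagrams}

\begin{lemma}\label{lem:simple}
Let $\ell\ge1$, and let $\Psi$ be in the span of the simple diagrams of degree at most $K$, with $\|\Psi\|\le1$. Let $q=\lceil K^{CK}/\eps^2\rceil$ with $C$ sufficiently large. There is a random function $g$ with $\|\Psi-g\|\le\eps$ that is always a sum of at most $q$ tensor networks of order $\ell$ and size $q$. This lemma does not use the bound on $L^4$ norms.
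\end{lemma}

\begin{proof}
We first show that the non-root nodes of a simple diagram can be \emph{partitioned} into sets with boundaries of size at most $\ell$. We use the standard cut inequality
\begin{equation}\label{eq:posi}
|\partial(A\setminus B)|+|\partial(B\setminus A)|\le|\partial A|+|\partial B| .
\end{equation}
To verify it, consider a coordinate in $\partial(A\setminus B)$. It has a neighbor in $A\setminus B$, and another that is outside $A$ or in $A\cap B$. Accordingly it lies in $\partial A$ or in $\partial B$. A coordinate counted twice on the left has neighbors in both differences, so it is counted twice on the right.

Among all covers of the non-root nodes by sets with boundaries of size at most $\ell$, take one of minimum total cardinality. If two of its sets $A,B$ met, then by \eqref{eq:posi} we could replace $A$ by $A\setminus B$ or $B$ by $B\setminus A$, contradicting minimality. So this cover is a partition $A_1,\dots,A_r$.

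Call a coordinate internal to $A_j$ if all its neighbors are in $A_j$. In $\Psi_{\Gamma,c}$, collect the factors whose sites belong to the nodes of $A_j$, and sum them over the images of the samples in $A_j$ and of the coordinates internal to $A_j$. No other factor involves these indices. The result is an array $T_j$, indexed by $\partial A_j$, that does not depend on the test input. The restriction of each remaining coordinate to its color class is an array of order one. A factor involving the test variable $u$ is represented by one more index, with an array of order one that selects its position. Hence every multiple of $\Psi_{\Gamma,c}$ has the form \eqref{eq:tn}, with order $\ell$ and size at most $CK$.

Finally we use Maurey's sampling argument. Let $\Lambda=\sum|\gamma_{\Gamma,c}|$ in \eqref{eq:hull}. Draw $q$ pairs $(\Gamma,c)$ independently with probabilities $|\gamma_{\Gamma,c}|/\Lambda$, and average the functions $\Lambda\,\mathrm{sign}(\gamma_{\Gamma,c})\Psi_{\Gamma,c}$. The expected squared distance of this average from $\Psi$ is at most $\Lambda^2/q\le\eps^2$. Fix a draw that achieves this bound.
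\end{proof}

\subsection{Diffuse diagrams}

In this subsection $\ell\ge0$ and $n\ge\max(d,d^\ell)$, and we write $D=d^{\ell+1}$. The \emph{weight} of a set of indices containing $i$ samples and $j$ coordinates is $n^id^j$. A set of indices \emph{separates} a site $e$ from the root if it meets every path from an index of $e$ to the root, the starting point included.

\begin{lemma}\label{lem:sep}
Every diffuse diagram has a site $e$, not a test variable, such that every set separating $e$ from the root has weight at least $D$.
\end{lemma}

\begin{proof}
An unscreened node is connected to the root, since otherwise the nodes of its component would have empty boundary. Let $v$ be an unscreened node closest to the root, and let $a$ be the coordinate that follows $v$ on a shortest path to the root. If $v$ is a sample, take $e=z_v[a]$. If $v$ is an entry of $\Theta$, take $e=v$. In both cases $a$ is an index of $e$. Let $W$ separate $e$ from the root. Then $W$ also meets every path from $v$ to the root.

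Suppose that $W$ contains only coordinates. Let $A$ be the set of nodes reachable from $v$ without touching $W$. Then $A$ contains $v$ but not the root, and $\partial A\subseteq W$. Since $v$ is unscreened, $|W|\ge\ell+1$, as required.

Suppose that $W$ is a single sample $w$. It lies on the part of the shortest path that starts at $a$, so it is strictly closer to the root than $v$. Hence $w\in A$ for some $A$ with $|\partial A|\le\ell$. Every path from an index of $e$ to the root passes through $w$ and later leaves $A$, so it meets $\partial A$. Thus $\partial A$ separates $e$ from the root, contradicting the previous paragraph.

In the remaining case $W$ contains a sample and at least one other index. Its weight is at least $nd\ge D$.
\end{proof}

\begin{lemma}\label{lem:diffuse}
Let $\Psi$ be in the span of the diffuse diagrams of degree at most $K$, with $\|\Psi\|\le1$. For any random function $f$ with entropy $H=H(\eps)$, symmetric or not,
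\[
|\E\langle f,\Psi\rangle_\P|\le\eps+K^{CK}(H/D)^{1/6}.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by its nearest point in $\cN_\omega$ costs at most $\eps$. Condition on $\omega$, which is independent of the variables. By \eqref{eq:hull}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\max_{F\in\cN}|\langle F,\Psi_{\Gamma,c}\rangle_\P|\le K^{CK}(H/D)^{1/6}
\end{equation}
for each diffuse $\Gamma$, each coloring $c$, and each fixed set $\cN$ of at most $e^H$ functions with $\|F\|_\P\le1$.

Take $e$ from Lemma~\ref{lem:sep}. Let $\zeta$ be the vector obtained by evaluating the basis function at $e$ on each variable of the block over which $e$ ranges. Its entries are i.i.d., with mean zero, variance one and fourth moment at most $M^{4K}$. No other site uses this block. Therefore
\[
\Psi_{\Gamma,c}=R\zeta,
\]
where the random linear map $R$ into $L^2(\P)$ is independent of $\zeta$. Its Hilbert--Schmidt norm satisfies $\E\|R\|_{\rm HS}^2=\|\Psi_{\Gamma,c}\|^2\le1$.

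\medskip
\noindent{\bf A fourth moment bound.} We claim that
\begin{equation}\label{eq:four}
\E\operatorname{tr}(R^*R)^2\le6^{s+t}M^{4K}/D .
\end{equation}
The trace is the sum of the squared inner products between columns of $R$. Expanding it gives $(n^sd^t)^{-2}$ times a sum over quadruples $\phi_1,\dots,\phi_4$ of maps that respect $c$. On the indices of $e$ we have $\phi_1=\phi_2$ and $\phi_3=\phi_4$. By orthonormality in the test variables, on the neighbors of the root we have $\phi_1=\phi_3$ and $\phi_2=\phi_4$.

The expectation of each term factors over the remaining sites, because their blocks are disjoint. By H\"older's inequality it is at most $M^{4K}$ in absolute value. It is zero if one of the four images of a site differs from the other three. So in a nonzero term, every site has four images that agree according to one of the pairings $12|34$, $13|24$, $14|23$, and all indices of that site agree according to the same pairing.

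Let $W$ be the set of indices on which all four maps agree. Each index outside $W$ satisfies exactly one pairing. Consecutive indices on a path to the root belong to a common site. Along a path that avoids $W$, the pairing therefore cannot change. It is $12|34$ on the indices of $e$ and $13|24$ next to the root. Hence $W$ separates $e$ from the root, and has weight at least $D$.

An index with $N\in\{n,d\}$ possible values has at most $N$ quadruples of images if it is in $W$, and at most $3N^2$ otherwise. For each of the at most $2^{s+t}$ sets $W$, the number of nonzero terms is thus at most $3^{s+t}(n^sd^t)^2/D$. This proves \eqref{eq:four}.

\medskip
\noindent{\bf Truncation.} For $\tau>0$, split the singular value decomposition as $R=R_1+R_2$, where $R_1$ retains the singular values that are at most $\tau$. Then
\[
\|R_2\zeta\|^2=\E\|R_2\|_{\rm HS}^2\le\tau^{-2}\,\E\operatorname{tr}(R^*R)^2\le\frac{C^K}{\tau^2D}.
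\]
For $b>0$, write $\zeta=\zeta'+\zeta''$, where $\zeta'_j$ is $\zeta_j\mathbf 1[|\zeta_j|\le b]$ minus its mean. The entries of $\zeta''$ are independent and centered, with variance at most $M^{4K}/b^2$. Hence $\|R_1\zeta''\|\le M^{2K}/b$.

Given $R$, Hoeffding's lemma shows that $\langle F,R_1\zeta'\rangle_\P$ is centered and sub-Gaussian with variance proxy $b^2\tau^2$. Since $H\ge1$, the expected maximum of its absolute value over $\cN$ is at most $2b\tau\sqrt H$. The left side of \eqref{eq:goal} is therefore at most
\[
2b\tau\sqrt H+\frac{C^K}{\tau\sqrt D}+\frac{C^K}{b}.
\]
With $b=(D/H)^{1/6}$ and $\tau=b/\sqrt D$, each term is at most $C^K/b$.
\end{proof}

\subsection{Completion of the proof}

By Assumptions~\ref{as:data} and~\ref{as:rule}, $\bar f_S(x)$ is an invariant function of the variables. Let $f_j$ be its component of degree $j$, and let $f_{\le K}=\sum_{j\le K}f_j$. Averaging over a $\rho$-correlated copy multiplies $f_j$ by $\rho^j$. The two seeds in the definition of the disagreement are independent, so
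\begin{equation}\label{eq:dis}
\Dis_\rho=\|\hf\|^2-\sum_j\rho^j\|f_j\|^2=\|\hf-\bar f_S\|^2+\sum_j(1-\rho^j)\|f_j\|^2\ge(1-\rho^K)\,\|\hf-f_{\le K}\|^2 .
\end{equation}
Write $f_{\le K}=f_{\rm s}+f_{\rm d}$, the orthogonal sum of its simple and diffuse parts. Both have norm at most one. We have $\|f_{\rm d}\|^2=\E\langle\hf,f_{\rm d}\rangle_\P$. If $f_{\rm d}\ne0$, Lemma~\ref{lem:diffuse} with $\Psi=f_{\rm d}/\|f_{\rm d}\|$ gives
\begin{equation}\label{eq:fd}
\|f_{\rm d}\|\le\eps+K^{CK}\big(H(\eps)/d^{\ell+1}\big)^{1/6}.
\end{equation}
Let $g$ be the approximation to $f_{\rm s}$ from Lemma~\ref{lem:simple}, and set $\hf_0=\clip(g)\in\cG_{\ell,q}$. Since $\hf$ takes values in $[-1,1]$,
\[
\|\hf-\hf_0\|\le\|\hf-g\|\le\|\hf-f_{\le K}\|+\|f_{\rm d}\|+\eps .
\]
Substituting \eqref{eq:dis} and \eqref{eq:fd} proves \eqref{eq:main}.\qed

\section{Proofs of the remaining results}

\subsection{Proof of Lemma \ref{lem:pdim}}

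There are at most $e^{Cq^3}$ ways of choosing the integers and sets in \eqref{eq:tn} for all $q$ summands. For each choice and each $x$, the sum is a polynomial of degree at most $q$ in at most $P=q^2(d+k)^\ell$ real parameters. For $N\ge P$, a family of $N$ such polynomials has at most $2(2eNq/P)^P$ sign patterns \cite[Theorem~8.3]{AnB}. If $N\ge P$ points are pseudo-shattered, then $2^N\le2e^{Cq^3}(2eNq/P)^P$. This forces $N\le C(q^3+P\log2q)$. Clipping is monotone, so it does not increase the pseudodimension. Given $\Theta$, the examples are i.i.d.\ and the loss is bounded and $4$-Lipschitz. The second claim follows from symmetrization, contraction and Dudley's integral, using the covering bound of Section~\ref{sec:size}.\qed

\subsection{Proof of Corollary \ref{cor:main}}

Note that $\Dis_\rho\le2$. For (a), take $K$ large and $\eps$ small in \eqref{eq:main}, depending only on $\rho$ and $\eta$.

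For (b), let $K\to\infty$ and $\eps\to0$ so slowly that the last term of \eqref{eq:main} and $q^3d^\ell/n$ both tend to zero. Then apply Lemma~\ref{lem:pdim}. The function $\hf_0$ does not depend on $\rho$, so stability gives $\|\Delta\|\to0$. The last claim follows from $|L(\hf)-L(\hf_0)|\le4\|\Delta\|_\P$.

For (c), take $\eps=\max(\eps_d,1/\log d)$ and $K=\lfloor c\log d/\log\log d\rfloor$, with $c$ so small that $K^{CK}\le d^{\delta/12}$. The same two quantities tend to zero, and $\rho^K\le e^{-(1-\rho)K}\to0$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Take $\hf=\clip(\Psi)$, where
\[
\Psi=(nd^j)^{-1/2}\sum_{i=1}^n\ \sum_{a_1,\dots,a_j\text{ distinct}}\ \prod_{b=1}^jz_i[a_b]\,z[a_b].
\]
This is $\Psi_\Gamma$ for a diagram of degree $2j$ in which one sample is joined to the root through $j$ coordinates. We have $\|\Psi\|^2\le j!$ and $\|\Psi\|^2\to j!$. Clipping is $1$-Lipschitz, so $\Dis_\rho\le(1-\rho^{2j})\,j!$. As a function of $x$, $\Psi$ lies in a fixed linear space of dimension at most $d^j$, which gives the entropy bound.

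Since $\E\Psi^4\le9^{2j}\|\Psi\|^4$, the Paley--Zygmund inequality shows that $\E\langle\hf,\Psi\rangle_\P$ is at least a positive constant depending only on $j$. On the other hand, $\Gamma$ is diffuse for $\ell=j-1$, and $g$ has entropy $o(d^j)$ at every fixed scale. Lemma~\ref{lem:diffuse} gives $\E\langle g,\Psi\rangle_\P\to0$. The claim follows from $\E\langle\hf-g,\Psi\rangle_\P\le\|\hf-g\|\,\|\Psi\|$.\qed

\subsection{Proof of Theorem \ref{thm:var}}

(a) Take $\hf_0$ from Corollary~\ref{cor:main}(b), and round it to a fixed net of $\cG_{\ell,q}$ whose mesh tends to zero sufficiently slowly. This gives a function $g$ of $\Theta$ and $(x_i,\xi_i)_{i\le n}$ that takes at most $N$ values, with
\[
\log N=o(n),\qquad\|\hf-g\|^2\le\Dis_\rho+o(1).
\]
We use Marton's inequality \cite{Mar}: a law $\nu$ on an $n$-fold product space can be coupled with a product law $\pi$ so that the expected number of differing components is at most $\sqrt{n\,\mathrm{KL}(\nu\|\pi)/2}$. Apply it to the law of $S$ given $(\Theta,g)$ and the law of $S$ given $\Theta$. Their expected relative entropy is at most $\log N$. We obtain a sample $S'$ that is independent of $g$ given $\Theta$, has the same law as $S$ given $\Theta$, and differs from $S$ in $o(n)$ examples on average.

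By Markov's inequality, robustness and boundedness, $\E\|\bar f_S-\bar f_{S'}\|_\P\to0$. As $g$ does not depend on the seed,
\[
\E\langle\hf-\mu,g\rangle_\P=\E\langle\bar f_S-\bar f_{S'},g\rangle_\P\to0 .
\]
Also $\E\langle\hf-\mu,\mu\rangle_\P=0$. Therefore
\[
\var=\E\langle\hf-\mu,\hf-g\rangle_\P+o(1)\le\tfrac12\var+\tfrac12\|\hf-g\|^2+o(1),
\]
which proves (a).

(b) When $\Theta$ is empty, $\mu$ is the part of the expansion of $\bar f_S$ that involves only test variables. Dropping the other nonnegative terms gives $\sum_j\rho^j\|f_j\|^2\ge\E\mu(x)\mu(x')$. Substitute this and $\|\hf\|^2=\var+\|\mu\|^2$ in the first equality of \eqref{eq:dis}.

(c) A stable robust rule has $\var\to0$ by (a). Conversely, if $\var\to0$, then (b) gives stability. The events $\mathcal E=\{\|\bar f_S-\mu\|_\P\le\var^{1/4}\}$ have probability tending to one and establish robustness.\qed

\subsection{Proof of Theorem \ref{thm:ens}}

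Let $\tilde f=\E[\hf^{\rm ens}\mid S]$. Given $S$, the members are i.i.d.\ and bounded by one. For any $\hf_0$ determined by $S$,
\[
\|\hf^{\rm ens}-\hf_0\|^2\le1/m+\|\tilde f-\hf_0\|^2 .
\]
Use primes for flipped quantities, so that $\tilde f(x)=\E[\bar f_{S'}(x')\mid S,x]$. Treat $v_i=(u_i,y_i)$ as a single variable, and likewise $v_i'$. Both are independent of $(z_i,z_i')$.

Take the singular value decomposition of conditional expectation on the mean-zero functions of $v'$. It gives an orthonormal basis $(\psi'_l)$ of these functions with
\[
\E[\psi_l'(v')\mid v]=\lambda_l\psi_l(v),
\]
where the $\psi_l$ with $\lambda_l>0$ are orthonormal and centered. Assign degree one to each of them. Every value of $v'$ has probability at least $\delta^{k+1}$, so $|\psi_l'|\le\delta^{-(k+1)/2}$. The flipped variables thus satisfy the conditions of Appendix~\ref{app:prelim}, with $M=M(k,\delta)$.

Flipping a bit with probability $\delta$ is the same as replacing it by a uniform bit with probability $2\delta$. All $k+1$ bits of $v$ are replaced with probability $\theta=(2\delta)^{k+1}$. Let $E$ be the complementary event, which is independent of $v$. Then
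\[
\lambda_l^2=(1-\theta)^2\,\mathrm{Var}\big(\E[\psi'_l(v')\mid v,E]\big)\le(1-\theta)^2\,\E[\psi'_l(v')^2\mid E]\le1-\theta .
\]
For the remaining variables, which are signs, the corresponding factor is $1-2\delta$. Put $\lambda=\max(\sqrt{1-\theta},1-2\delta)<1$. Conditional expectation sends a flipped monomial of degree $j$ either to zero or to the corresponding unflipped monomial multiplied by a factor in $(0,\lambda^j]$. The factor depends only on the diagram.

Split the invariant function $\bar f_{S'}(x')$ into its part of degree greater than $K$ and its diffuse and simple parts of degree at most $K$, and take conditional expectations. The image of the first has norm at most $\lambda^K$. The image of the second has norm at most $\eps+o(1)$, by \eqref{eq:fd} for the flipped variables. The image of the third has norm at most one, and lies in the span of the simple diagrams in the unflipped variables. Approximate it by Lemma~\ref{lem:simple} and clip. This gives $\hf_0\in\cG_{\ell,q}$, determined by $S$, with
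\[
\|\tilde f-\hf_0\|\le\lambda^K+2\eps+o(1).
\]
Choosing $K$ and $\eps$ in terms of $k$, $\delta$ and $\eta$ completes the proof.\qed

\end{document}
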